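# Singular spaces of bounded codimension for the structured distance to singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured distance to singularity can be approximated by solving Tikhonov regularized least-squares problems over a sequence of singular spaces. Each problem reduces to a linear system whose order is the codimension of the space. Nyman showed that, among the singular spaces through a given matrix, a space defined by a rectangular zero block gives the best improvement in one iteration. That result does not control the codimension. We show that any singular space not of this form can be replaced by a zero-block space through the same matrix that is at least as good and has strictly smaller codimension. We then determine the worst-case price of a bound on the codimension. If the given matrix is a nearest singular matrix to the current iterate, zero blocks with a side of length at most $k$ attain at least the fraction $2k\varepsilon/(1+2k\varepsilon)$ of the best improvement, where $\varepsilon$ is the regularization parameter. For matrices of order $n\ge 2k+1$, this constant cannot be increased, even by admitting all singular spaces of codimension less than $(k+1)(n-k)$. The results hold over $\mathbb R$ and $\mathbb C$. Apart from the sharpness statement, they extend, with a modified constant, to rectangular matrices and general rank bounds.

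## 1. Introduction

This paper concerns the choice of search spaces in the computation of the structured distance to singularity. Given $A\in\mathbb F^{n\times n}$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$, and a linear subspace $\mathcal T\subset\mathbb F^{n\times n}$, one seeks $\Delta\in\mathcal T$ of least Frobenius norm such that $A+\Delta$ is singular.

Numerical approaches include variable projection [7, 12] and Newton iterations for the stationarity conditions [6]; see [10] for a recent survey. Nyman [11] proposed a method based on singular spaces, which are linear spaces of singular matrices. Its regularized form alternately minimizes

$$
g_\varepsilon(\Delta,S)=\|\Delta\|^2+\frac1\varepsilon\operatorname{dist}(A+\Delta,S)^2 \tag{1.1}
$$

over $\Delta\in\mathcal T$ and over singular spaces $S$. Any $S$ containing a nearest singular matrix $M$ to $A+\Delta$ solves the second problem, so there is a choice to be made. The main theorem of that paper [11, Theorem 3.9] states that, for every singular $M$, the minimum of

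$$
f_\varepsilon(S)=\min_{\Delta\in\mathcal T}g_\varepsilon(\Delta,S) \tag{1.2}
$$

over singular spaces $S\ni M$ is attained by a zero-block space. Such a space is defined, in suitable bases, by the vanishing of a block whose side lengths sum to $n+1$.

This theorem compares objective values but not costs. Evaluating (1.2) amounts to solving a linear system of order $\operatorname{codim}S$, and zero-block spaces have codimensions ranging from $n$ to about $n^2/4$. The experiments in [11] use only codimensions $n$ and $2n-2$. Two questions therefore remain. Are zero-block spaces still optimal when the codimension is bounded, and how much does such a bound cost?

Zero-block spaces are also known as compression spaces [4]. A singular space is known to lie in one of them if it is spanned by two matrices (Atkinson and Stephens [2]), by rank-one matrices (Lovász [9]), or by one arbitrary matrix and rank-one matrices (Ivanyos, Karpinski, and Saxena [8]). The proof in [11] applies the two-dimensional case to a plane inside $S$, and so retains no information on the dimension of $S$. A second line of work, beginning with Dieudonné and Flanders [5], classifies singular spaces of nearly maximal dimension [1, 3]. It covers codimensions up to $3n-4$, and at codimension $3n-3$ there are singular spaces contained in no zero-block space [3, Section 1].

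We answer both questions for every codimension. First, we prove that any two elements of a singular space $S$, together with all rank-one elements of $S$, lie in a zero-block space of dimension at least $\dim S$. The dimension can be taken strictly larger unless $S$ is itself a zero-block space (Theorem 2.5). It follows that zero-block spaces are optimal under every bound on the codimension, also when additional rank-one matrices are prescribed (Theorem 3.1). Dropping both constraints recovers [11, Theorem 3.9].

Second, we show that a much smaller family is nearly optimal. When $M$ is a nearest singular matrix to the current iterate, blocks with a side of length at most $k$ attain at least the fraction $2k\varepsilon/(1+2k\varepsilon)$ of the best improvement, independently of $n$, $A$, and $\mathcal T$ (Theorem 3.3). A matching family of examples then gives the exact worst-case fraction for every bound on the codimension (Theorem 3.4).

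We prove the first three of these theorems for structured low-rank approximation of rectangular matrices, an extension proposed in [11, Section 6]. The exact worst case is obtained only for the square distance to singularity.

### Notation

Table 1 collects the recurring symbols.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | The Frobenius (or Euclidean) norm and inner product. |
| $P_W$ | The orthogonal projector onto a subspace $W$. |
| $r$, $\nu$ | The rank bound for $m\times n$ matrices, and $\nu=m+n-r$. |
| $Z(V,Y)$ | The space of matrices that map $V$ into $Y$. |
| $L_{\max}$ | The elements of maximal rank in a matrix space $L$. |
| $K(L)$ | The sum of the kernels of the elements of $L_{\max}$. |
| $L^T$ | The space of transposes of the elements of $L$. |

## 2. Linear structures inside the set of matrices of bounded rank

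Let $0\le r<\min\{m,n\}$. Section 2.1 introduces zero-block spaces for the rank bound $r$. Section 2.2 compares their dimensions with those of arbitrary spaces of bounded rank. Section 2.3 studies approximation by spaces with a narrow zero block.

### 2.1. Zero-block spaces

**Definition 2.1.** A linear subspace of $\mathbb F^{m\times n}$ is *$r$-singular* if all its elements have rank at most $r$. A *zero-block space* is a space

$$
Z(V,Y)=\{X\in\mathbb F^{m\times n}:XV\subset Y\},
$$

where $V\subset\mathbb F^n$ and $Y\subset\mathbb F^m$ are subspaces with $\dim V-\dim Y=n-r$. Its *width* is $\min\{\dim V,\,m-\dim Y\}$.

Zero-block spaces are $r$-singular, and their transposes and conjugate transposes are again zero-block spaces. In orthonormal bases adapted to $V$ and $Y$, the space $Z(V,Y)$ is defined by a zero block of size $(m-\dim Y)\times\dim V$. The side lengths sum to $\nu$. A space of width $w$ thus has codimension $w(\nu-w)$, which is strictly increasing in $w\le\nu/2$. Moreover,

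$$
\operatorname{dist}(H,Z(V,Y))=\|P_{Y^\perp}HP_V\|. \tag{2.1}
$$

The pairs $(V,Y)$ range over a finite union of products of Grassmannians. This set is compact, and (2.1) is continuous in $(H,V,Y)$.

**Example 2.2.** Let $m=n$ and $r=n-1$. The spaces of width one are $\{X:Xv=0\}$ and $\{X:u^*X=0\}$ for nonzero $u,v$. The skew-symmetric $3\times3$ matrices form a singular space that lies in no zero-block space [3, Section 1.1].

### 2.2. Dimension bounds and null vectors

We say that a property holds for *generic* $X\in L$ if it holds outside the zero set of a nonzero polynomial on $L$. Finitely many such properties hold simultaneously on a dense subset of $L$. Part (a) of the next lemma is classical and goes back to Flanders [5].

**Lemma 2.3.** *Let $L\subset\mathbb F^{m\times n}$ be a linear space of maximal rank $r$. Let $X\in L_{\max}$, $Xv=0$, and $u^TX=0$.*

*(a) We have $Lv\subset\operatorname{im}X$, and the space $\{(Hv,u^TH):H\in L\}$ has dimension at most $r$.*

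*(b) We have $Lv\subset XK(L)$ and $\dim XK(L)=\dim K(L)-(n-r)$.*

*(c) If a subspace $W$ does not contain $K(L)$, then a generic element of $L$ belongs to $L_{\max}$ and has a null vector outside $W$.*

*Proof.* (a) Choose bases in which $X=\operatorname{diag}(I_r,0)$, and partition $H\in L$ accordingly. For small $\lambda$, the Schur complement of the leading block of $X+\lambda H$ vanishes:

$$
\lambda H_{22}-\lambda^2H_{21}(I_r+\lambda H_{11})^{-1}H_{12}=0.
$$

Hence $H_{22}=0$ and $H_{21}H_{12}=0$. The first identity gives $Hv=(b^T,0)^T\in\operatorname{im}X$ and $u^TH=(c^T,0)$ with $b,c\in\mathbb F^r$. The second gives $c^Tb=0$. The pairs $(b,c)$ therefore form a subspace of $\mathbb F^{2r}$ on which a nondegenerate quadratic form vanishes. Such a subspace has dimension at most $r$.

(b) Every element of $L_{\max}$ has its kernel inside $K(L)$, so its restriction to $K(L)$ has rank $\dim K(L)-(n-r)$. Since $L_{\max}$ is dense in $L$, this is the maximal rank in the space of restrictions. Apply the first claim of (a) to that space.

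(c) Choose $y$ such that $y^T$ vanishes on $W$ but not on $K(L)$. For $H\in L$, appending the row $y^T$ to $H$ gives rank $r+1$ exactly when $H\in L_{\max}$ and $y^T$ does not vanish on $\ker H$. This happens for some $H$. Thus some minor of order $r+1$ is a nonzero polynomial on $L$, and it happens for generic $H$. ∎

Over $\mathbb R$ and $\mathbb C$, the following lemma contains the three sufficient conditions from [2, 8, 9] quoted in the introduction. It also identifies one side of the zero block, which we need for the dimension count.

**Lemma 2.4.** *Let $L=\operatorname{span}\{M,N\}+R$ have maximal rank $r$, where the space $R$ is spanned by rank-one matrices. Then $L$ is contained in a zero-block space of the form $Z(K(L),Y)$.*

*Proof.* Write $K=K(L)$ and $t=\dim K$. Since $R$ has codimension at most two in $L$, the space $R+\operatorname{span}\{X\}$ has codimension at most one for generic $X\in L$. Using Lemma 2.3(c) repeatedly, choose $X_1,\dots,X_t\in L_{\max}$ with this property, and vectors $v_i\in\ker X_i$ that form a basis of $K$.

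Fix finitely many rank-one generators of $R$. A generic $X\in L$ belongs to $L_{\max}$ and has the following properties, the second by Lemma 2.3(c):

1. $L=R+\operatorname{span}\{X_i,X\}$ for every $i$.
2. For each generator $xy^T$ with $y^TK\ne\{0\}$, there is $v\in\ker X$ with $y^Tv\ne0$.

Fix such an $X$. For a generator as in the second property, Lemma 2.3(b) gives $x(y^Tv)\in XK$, so $x\in XK$. The other generators vanish on $K$. Hence every element of $R$ maps $K$ into $XK$. The first property and $X_iv_i=0$ now give

$$
Lv_i=Rv_i+\operatorname{span}\{Xv_i\}\subset XK
$$

for every $i$. Thus $L\subset Z(K,XK)$, which is a zero-block space by Lemma 2.3(b). ∎

We next apply the bound in Lemma 2.3(a) at several matrices at once. The resulting estimate matches the dimension of the space in Lemma 2.4 exactly.

**Theorem 2.5.** *Let $S$ be an $r$-singular space that is not a zero-block space, and let $M,N\in S$. There is a zero-block space $\widetilde S$ that contains $M$, $N$, and every rank-one element of $S$, and satisfies $\dim\widetilde S>\dim S$.*

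*Proof.* We begin with two reductions. It suffices to treat spaces of maximal rank exactly $r$. Indeed, if the maximal rank is $\rho<r$, that case provides a zero-block space $Z(V,Y)$ for the bound $\rho$, possibly $S$ itself, which contains the required matrices and has dimension at least $\dim S$. Adding $r-\rho$ dimensions to $Y$ gives a strictly larger zero-block space for the bound $r$.

It also suffices to treat $M\in S_{\max}$. For general $M$, choose $M_j\in S_{\max}$ tending to $M$, and let $Z(V_j,Y_j)$ be the space obtained for $M_j$ and $N$. Along a subsequence, $V_j$ and $Y_j$ have constant dimensions and converge. By (2.1), the limit space has all the required properties.

Now let $R$ be the span of the rank-one elements of $S$, and put

$$
L=\operatorname{span}\{M,N\}+R,\qquad t=\min\{\dim K(L),\dim K(L^T)\}.
$$

Since $M$ has rank $r$, we have $L_{\max}\subset S_{\max}$. Lemma 2.4, applied to $L$ or $L^T$, gives a zero-block space $\widetilde S\supset L$ whose block has a side of length $t$. Hence $\operatorname{codim}\widetilde S=t(\nu-t)$.

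By repeated use of Lemma 2.3(c) for both $L$ and $L^T$, choose $X_1,\dots,X_t\in L_{\max}$, linearly independent vectors $v_i\in\ker X_i$, and linearly independent vectors $u_i\in\ker X_i^T$. Consider the linear map

$$
\Phi(H)=(Hv_i,\,u_i^TH)_{i=1}^t
$$

on $\mathbb F^{m\times n}$. Its kernel has dimension $(m-t)(n-t)$. Lemma 2.3(a), applied to the whole space $S$ at each $X_i$, gives $\dim\Phi(S)\le tr$. Therefore

$$
\dim S\le tr+(m-t)(n-t)=mn-t(\nu-t)=\dim\widetilde S. \tag{2.2}
$$

Suppose that equality holds in (2.2). Then $\ker\Phi\subset S$. Put

$$
V=\operatorname{span}\{v_i\}_i\subset K(S),\qquad U=\operatorname{span}\{u_i\}_i\subset K(S^T).
$$

We claim that at least one of these inclusions is an equality. Otherwise, Lemma 2.3(c) gives $X\in S_{\max}$ with $v\in\ker X\setminus V$ and $u\in\ker X^T\setminus U$. Choose $x,y$ with

$$
u_i^Tx=0,\quad y^Tv_i=0\quad(1\le i\le t),\qquad u^Tx=y^Tv=1.
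$$

Then $xy^T\in\ker\Phi\subset S$, whereas $(xy^T)v=x\notin\operatorname{im}X$. This contradicts Lemma 2.3(a) and proves the claim.

After transposing if necessary, we have $V=K(S)$. By Lemma 2.3(b),

$$
S\subset S':=\{H:Hv_i\in X_iV\text{ for }1\le i\le t\},
$$

and each $X_iV$ has codimension $m-t+n-r=\nu-t$ in $\mathbb F^m$. Thus $\operatorname{codim}S'=t(\nu-t)$, and $S=S'$. In a basis extending $v_1,\dots,v_t$, the conditions defining $S'$ constrain each column separately, so $S'$ is spanned by rank-one matrices. It follows that $S=R\subset\widetilde S$, and hence $S=\widetilde S$. This contradicts the assumption on $S$, so the inequality in (2.2) is strict. ∎

The skew-symmetric space of Example 2.2 is spanned by three matrices of rank two. Hence the theorem does not extend to a third prescribed matrix, even one of rank two.

### 2.3. Narrow spaces through a fixed matrix

From now on we assume $m\ge n$, which can be arranged by transposition. The smallest possible width is then $n-r$. For an integer $k\ge n-r$, define

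$$
\theta_k=
\begin{cases}
\dfrac{k}{n-r}, & k<m-r,\\[2ex]
\dfrac{k}{n-r}+\dfrac{k}{m-r}, & k\ge m-r.
\end{cases} \tag{2.3}
$$

In particular, $\theta_k=2k$ when $m=n$ and $r=n-1$.

The next result replaces a zero-block space by a narrow one while keeping a prescribed element exactly. The construction is a truncated variant of the staircase reduction of a pencil [13].

**Proposition 2.6.** *Let $S_*$ be a zero-block space, $M\in S_*$, $H\in\mathbb F^{m\times n}$, and $k\ge n-r$. There is a zero-block space $S\ni M$ of width at most $k$ such that*

$$
\operatorname{dist}(H,S)^2\le\operatorname{dist}(H,S_*)^2+\|H\|^2/\theta_k.
$$

*Proof.* Write $S_*=Z(V_*,Y_*)$, $N=P_{S_*}H$, and $a=n-r$. For $j=0,\dots,k-a$, we construct increasing subspaces $V_j\subset V_*$ and $Y_j\subset Y_*$ satisfying

$$
\dim Y_j=j,\qquad\dim V_j=a+j,\qquad MV_j\subset Y_j\subset NV_j. \tag{2.4}
$$

Start with $Y_0=\{0\}$ and $V_{-1}=\{0\}$. Given $Y_j$, the space $\{x\in V_*:Mx\in Y_j\}$ contains $V_{j-1}$ and has dimension at least $\dim V_*-(\dim Y_*-j)=a+j$. Choose $V_j\supset V_{j-1}$ of dimension $a+j$ inside it, and set

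$$
S_j=Z(V_j,Y_j),\qquad D_j=P_{Y_j^\perp}NP_{V_j}.
$$

The space $S_j$ has width at most $k$ and contains both $M$ and $N-D_j$. By (2.4), $\operatorname{im}D_j\subset NV_j\subset Y_*$. Hence $D_j$ belongs to $S_*$ and is orthogonal to $H-N$. This gives

$$
\operatorname{dist}(H,S_j)^2\le\|H-N+D_j\|^2=\operatorname{dist}(H,S_*)^2+\|D_j\|^2. \tag{2.5}
$$

If $D_j=0$, the proposition follows. Otherwise, let $y_j$ be a unit left singular vector for the largest singular value of $D_j$, and put $Y_{j+1}=Y_j+\operatorname{span}\{y_j\}$. Since $y_j\in NV_j$ and $y_j\perp Y_j$, the conditions (2.4) are preserved.

We may thus assume that the construction reaches $j=k-a$. By (2.4), $\operatorname{rank}D_j=\dim NV_j-j\le a$. With $N_1=NP_{V_*}$, it follows that

$$
\|y_j^*N_1\|^2\ge\|y_j^*D_j\|^2\ge\|D_j\|^2/a.
$$

The vectors $y_j$ with $j<k-a$ form an orthonormal basis of $Y_{k-a}$, and $\|P_{Y_{k-a}^\perp}N_1\|\ge\|D_{k-a}\|$. Therefore

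$$
\|N_1\|^2=\sum_{j<k-a}\|y_j^*N_1\|^2+\|P_{Y_{k-a}^\perp}N_1\|^2\ge\frac ka\min_j\|D_j\|^2. \tag{2.6}
$$

As $\|N_1\|\le\|H\|$, this proves the result when $k<m-r$.

The argument so far did not use $m\ge n$. If $k\ge m-r$, apply it also to $M^*$, $H^*$, and $Z(Y_*^\perp,V_*^\perp)$, and take conjugate transposes again. This gives further spaces through $M$ of width at most $k$. They satisfy (2.5) with matrices $D_j'$ for which

$$
\|P_{Y_*^\perp}N\|^2\ge\frac{k}{m-r}\min_j\|D_j'\|^2. \tag{2.7}
$$

Since $N_1=P_{Y_*}NP_{V_*}$, the left-hand sides of (2.6) and (2.7) sum to at most $\|N\|^2\le\|H\|^2$. Hence one of the matrices $D_j,D_j'$ has squared norm at most $\|H\|^2/\theta_k$. ∎

For square singular matrices, the constant $2k$ is optimal. Let $m=n\ge2k+1$, $k\ge1$, and $r=n-1$. Index the standard basis of $\mathbb F^n$ by $i=-k,\dots,n-k-1$. For $\tau\ge1$, define

$$
M_\tau=\sum_{i\ne0}\tau^{|i|}e_ie_i^T,\qquad N=\sum_{i=-k}^{k-1}e_{i+1}e_i^T. \tag{2.8}
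$$

Then $\|N\|^2=2k$, and both matrices belong to the zero-block space $Z(\operatorname{span}\{e_i\}_{i\ge0},\operatorname{span}\{e_i\}_{i\ge1})$.

**Proposition 2.7.** *For the matrices in (2.8), let $\mu_\tau$ be the minimum of $\operatorname{dist}(N,S)$ over zero-block spaces $S\ni M_\tau$ of width at most $k$. Then $\liminf_{\tau\to\infty}\mu_\tau\ge1$.*

*Proof.* See Appendix A. ∎

## 3. Structured distance to singularity

We now apply these results to the regularized iteration. Section 3.1 fixes the setting. Section 3.2 proves optimality of zero-block spaces under a bound on the codimension, and Section 3.3 measures the effect of that bound.

### 3.1. Problem statement

Let $A\in\mathbb F^{m\times n}$, let $\mathcal T\subset\mathbb F^{m\times n}$ be a linear subspace, and let $\varepsilon>0$. We do not require $A\in\mathcal T$. The underlying problem is to minimize $\|\Delta\|$ over $\Delta\in\mathcal T$ subject to $\operatorname{rank}(A+\Delta)\le r$. For an $r$-singular space $S$, define $g_\varepsilon$ and $f_\varepsilon$ by (1.1) and (1.2).

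The function $g_\varepsilon(\cdot,S)$ is a strictly convex quadratic whose coefficients depend continuously on $P_S$. Hence it has a unique minimizer, and $f_\varepsilon$ is continuous in $P_S$.

### 3.2. Optimality under a bound on the codimension

**Theorem 3.1.** *Let $M\in\mathbb F^{m\times n}$ have rank at most $r$.*

*(a) If $S\ni M$ is $r$-singular and is not a zero-block space, there is a zero-block space $\widetilde S$, containing $M$ and all rank-one elements of $S$, such that*

$$
f_\varepsilon(\widetilde S)\le f_\varepsilon(S),\qquad\operatorname{codim}\widetilde S<\operatorname{codim}S.
$$

*(b) Let $q$ be an integer and $\mathcal R$ a possibly empty set of rank-one matrices. Suppose that the family of $r$-singular spaces of codimension at most $q$ containing $M$ and $\mathcal R$ is nonempty. Then $f_\varepsilon$ attains its minimum on this family, and every minimizer of least codimension is a zero-block space.*

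*Proof.* (a) Let $\Delta$ minimize $g_\varepsilon(\cdot,S)$, and put $N=P_S(A+\Delta)$. Take $\widetilde S$ from Theorem 2.5. Since $N\in\widetilde S$, we have $\operatorname{dist}(A+\Delta,\widetilde S)\le\operatorname{dist}(A+\Delta,S)$. Thus $f_\varepsilon(\widetilde S)\le g_\varepsilon(\Delta,\widetilde S)\le f_\varepsilon(S)$.

(b) By (a), the infimum over the family equals the infimum over its zero-block members. These form a nonempty compact set, so the infimum is attained. Again by (a), a minimizer that is not a zero-block space cannot have least codimension among the minimizers. ∎

Part (a) also holds without regularization: if $A+\Delta\in S$, the choice $N=A+\Delta$ keeps $\Delta$ feasible for $\widetilde S$.

In [11, Procedure 3.2], zero blocks are chosen in the bases given by a singular value decomposition. Prescribing rank-one matrices gives an optimality property for this finite family.

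**Corollary 3.2.** *Let $M=\sum_{i=1}^r\sigma_iu_iv_i^*$ be a singular value decomposition with all $\sigma_i>0$. Among the $r$-singular spaces containing every $u_iv_i^*$, the minimum of $f_\varepsilon$ is attained by one of the spaces*

$$
Z\big(\ker M+\operatorname{span}\{v_i\}_{i\in I},\ \operatorname{span}\{u_i\}_{i\in I}\big),\qquad I\subset\{1,\dots,r\}.
$$

*Proof.* Theorem 3.1 gives a minimizer $Z(V,Y)$. The relations $MV\subset Y$ and $\dim\ker M=\dim V-\dim Y$ force $\ker M\subset V$ and $MV=Y$. For each $i$, either $u_i\in Y$ or $v_i\perp V$, and the latter implies $u_i\perp Y$. Since $Y\subset\operatorname{im}M$, it is spanned by a subset of the $u_i$, and $V$ is its preimage under $M$. ∎

### 3.3. Improvement attained by narrow blocks

Let $\Delta_0\in\mathcal T$ be the current perturbation, and let $M$ be a nearest matrix of rank at most $r$ to $A+\Delta_0$. Every $r$-singular space $S\ni M$ satisfies $P_S(A+\Delta_0)=M$. The residual $E=A+\Delta_0-M$ is therefore orthogonal to all these spaces, and $g_\varepsilon(\Delta_0,S)$ is the same for all of them. Define the *improvement* and the *best improvement* by

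$$
\mathcal I(S)=g_\varepsilon(\Delta_0,S)-f_\varepsilon(S),\qquad\mathcal I_*=\max_{S\ni M}\mathcal I(S),
$$

where the maximum is over all $r$-singular spaces containing $M$.

Put $G=-\Delta_0-E/\varepsilon$. Expanding $g_\varepsilon(\Delta_0+H,S)$ and using $E\perp S$ gives

$$
\mathcal I(S)=\max_{H\in\mathcal T}\big(2\operatorname{Re}\langle G,H\rangle-Q_S(H)\big),\qquad Q_S(H)=\|H\|^2+\frac1\varepsilon\operatorname{dist}(H,S)^2. \tag{3.1}
$$

**Theorem 3.3.** *Let $\Delta_0\in\mathcal T$, and let $M$ be a nearest matrix of rank at most $r$ to $A+\Delta_0$. For every integer $k\ge n-r$, there is a zero-block space $S\ni M$ of width at most $k$ such that*

$$
\mathcal I(S)\ge\frac{\theta_k\varepsilon}{1+\theta_k\varepsilon}\,\mathcal I_*,
$$

*with $\theta_k$ as in (2.3). For $m=n$ and $r=n-1$, the factor is $2k\varepsilon/(1+2k\varepsilon)$.*

*Proof.* By Theorem 3.1, some zero-block space $S_*\ni M$ satisfies $\mathcal I(S_*)=\mathcal I_*$. Let $H$ attain the maximum in (3.1) for $S_*$. Optimality with respect to real scalings of $H$ gives

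$$
\operatorname{Re}\langle G,H\rangle=Q_{S_*}(H)=\mathcal I_*.
$$

Choose $S$ by Proposition 2.6, and write $\gamma=\theta_k\varepsilon/(1+\theta_k\varepsilon)$. Since $\|H\|^2\le Q_{S_*}(H)$,

$$
Q_S(H)\le Q_{S_*}(H)+\frac{\|H\|^2}{\theta_k\varepsilon}\le\frac{\mathcal I_*}{\gamma}.
$$

Substituting $\gamma H$ into (3.1) yields $\mathcal I(S)\ge2\gamma\mathcal I_*-\gamma^2Q_S(H)\ge\gamma\mathcal I_*$. ∎

For the rest of this section, let $m=n\ge2$ and $r=n-1$. Theorem 3.3 shows that, for $0<\eta<1$, width at most $\lceil1/(2\varepsilon\eta)\rceil$ suffices for the fraction $1-\eta$, whatever the order $n$. If $M$ has rank $n-1$, there are only two spaces of width one through $M$, given by its left and right null vectors. The better of these two explicit choices attains at least the fraction $2\varepsilon/(1+2\varepsilon)$.

We finally show that these guarantees are exact. For an integer $q\ge n$, let

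$$
\gamma(n,q,\varepsilon)=\inf\ \max\left\{\frac{\mathcal I(S)}{\mathcal I_*}:S\ni M\text{ singular},\ \operatorname{codim}S\le q\right\},
$$

where the infimum is over all $(\mathcal T,A,\Delta_0,M)$ as above with $\mathcal I_*>0$. By Flanders' theorem, or by Theorem 2.5, no singular space has codimension less than $n$.

**Theorem 3.4.** *For $n\ge2$, $q\ge n$, and $\varepsilon>0$,*

$$
\gamma(n,q,\varepsilon)=
\begin{cases}
\dfrac{2k\varepsilon}{1+2k\varepsilon}, & k(n+1-k)\le q<(k+1)(n-k),\quad k=1,\dots,\lfloor\frac{n-1}2\rfloor,\\[2ex]
1, & q\ge\lfloor(n+1)^2/4\rfloor.
\end{cases}
$$

*The value is unchanged if $A$ is required to be a nonsingular element of $\mathcal T$.*

*Proof.* Every zero-block space has codimension at most $\lfloor(n+1)^2/4\rfloor$, so the second case follows from Theorem 3.1. In the first case, a zero-block space has codimension at most $q$ exactly when its width is at most $k$. Theorem 3.3 therefore gives the lower bound.

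For the upper bound, take $M_\tau$ and $N$ from (2.8), put $E_0=e_0e_0^T$, and set

$$
\mathcal T=\operatorname{span}\{M_\tau,N,E_0\},\qquad A=M_\tau+N+E_0,\qquad\Delta_0=-N-\frac{E_0}{1+\varepsilon}.
$$

The matrix $A\in\mathcal T$ is triangular and nonsingular. The matrix $A+\Delta_0=M_\tau+\frac{\varepsilon}{1+\varepsilon}E_0$ is diagonal, and its unique nearest singular matrix is $M_\tau$. Hence $E=\frac{\varepsilon}{1+\varepsilon}E_0$ and $G=N$.

Let $S\ni M_\tau$ be singular. The three generators of $\mathcal T$ are mutually orthogonal, and $E_0\perp S$. For $H=\alpha M_\tau+\beta N+\zeta E_0$, the two terms of $P_{S^\perp}H=\beta P_{S^\perp}N+\zeta E_0$ are therefore orthogonal. Thus the maximum in (3.1) is attained with $\alpha=\zeta=0$, and maximizing over $\beta$ gives

$$
\mathcal I(S)=\frac{4k^2}{2k+\operatorname{dist}(N,S)^2/\varepsilon}.
$$

Some singular space contains both $M_\tau$ and $N$, so $\mathcal I_*=2k$. By Theorem 3.1, the best space of codimension at most $q$ can be taken to be a zero-block space, necessarily of width at most $k$. Consequently,

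$$
\gamma(n,q,\varepsilon)\le\frac{2k\varepsilon}{2k\varepsilon+\mu_\tau^2}.
$$

Letting $\tau\to\infty$ and applying Proposition 2.7 completes the proof. ∎

In particular, the widest blocks cannot be omitted from the exact statement [11, Theorem 3.9].

## 4. Conclusion and future work

We showed that zero-block spaces remain optimal when the order of the linear system in each iteration is bounded, for every matrix format and rank bound. For the square distance to singularity, we also determined the exact worst-case fraction of the best improvement that is available under each such bound.

For widths greater than one, our results assert the existence of a good space and do not provide an efficient way to find it. Designing such a procedure for particular structures remains open. We also do not know the optimal constant in Theorem 3.3 for general $m$ and $r$. Finally, the nonzero singular values in (2.8) can be widely separated, and better constants may hold when their ratios are bounded.

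## Appendix A. Proof of Proposition 2.7

Let $W_j=\operatorname{span}\{e_i:|i|\le j\}$ for $0\le j\le k$. The only property of $N$ that we use is that it maps $W_{j-1}$ isometrically into $W_j$ for $1\le j\le k$. The matrix $N^*$ has the same property, and $M_\tau^*=M_\tau$.

Suppose that the proposition fails. Then there are $c<1$, a sequence $\tau\to\infty$, and zero-block spaces $Z(V_\tau,Y_\tau)\ni M_\tau$ of width at most $k$ whose distance to $N$ is at most $c$. After passing to a subsequence and, if necessary, taking conjugate transposes, we may assume that $\dim V_\tau=t\le k$, $V_\tau\to V$, and $Y_\tau\to Y$. Then $\dim Y=t-1$ and

$$
\|P_{Y^\perp}NP_V\|\le c. \tag{A.1}
$$

Since $\dim Y_\tau<\dim V_\tau$, the space $V_\tau$ contains the null vector $e_0$ of $M_\tau$. Hence $e_0\in V$, and the integers $d_j=\dim(V\cap W_j)$ satisfy

$$
1=d_0\le d_1\le\dots\le d_k\le k.
$$

Choose $j\in\{1,\dots,k\}$ with $d_{j-1}=d_j=:d$.

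Let $C$ be a complement of $V\cap W_j$ in $V$, and put $C_\tau=P_{V_\tau}C$. For large $\tau$, these subspaces have dimension $t-d$, and they converge to $C$. As $C\cap W_j=\{0\}$, there is $\eta>0$ such that $\|P_{W_j^\perp}x\|\ge\eta\|x\|$ for all $x\in C_\tau$ and all large $\tau$. For these $x$, the definition of $M_\tau$ gives

$$
\|M_\tau x\|\ge\eta\tau^{j+1}\|x\|,\qquad\|P_{W_j}M_\tau x\|\le\tau^j\|x\|.
$$

Thus the subspaces $M_\tau C_\tau\subset Y_\tau$ have dimension $t-d$, and each of their limit points is contained in $Y\cap W_j^\perp$. It follows that

$$
\dim P_{W_j}Y\le(t-1)-(t-d)=d-1.
$$

On the other hand, $N(V\cap W_{j-1})$ is a $d$-dimensional subspace of $W_j$. There is therefore a unit vector $x\in V\cap W_{j-1}$ with $Nx\perp P_{W_j}Y$. Since $Nx\in W_j$, this means $Nx\perp Y$. Hence

$$
\|P_{Y^\perp}NP_V\|\ge\|Nx\|=1,
$$

which contradicts (A.1). ∎
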